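\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newcommand{\calB}{{\mathcal B}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\calN}{{\mathcal N}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calW}{{\mathcal W}}
\newcommand{\calY}{{\mathcal Y}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbQ}{{\mathbb Q}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbZ}{{\mathbb Z}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\Ee}{{\rm e}}
\newcommand{\trace}{{\rm tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Exact Distribution Steering from Slices and Partial Observations}
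\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sliced controller steers an ensemble while reading only a linear view of each state and remembering nothing. Existing guarantees for such controllers are asymptotic and mostly Gaussian. We determine what memoryless feedback of this kind can achieve in finitely many steps. In $\mathbb{R}^n$ with $n\ge3$, and for almost every choice of directions, $2n$ slices steer every density exactly to every target law, whereas $2n-1$ slices do not. A linear plant $(A,B,C)$ with invertible $A$ can be steered from every density to every law by memoryless output feedback if and only if it is reachable and observable, $CA^{-1}B\neq0$, and its impulse response is aperiodic. For a controllable and observable continuous-time plant sampled $N$ times, the least energy of exact steering is within a factor $1+O(1/N)$ of the full-information optimal transport cost, uniformly over the marginals. When sensors and actuators are distributed over several channels, this remains true exactly when the channels are strongly connected through the plant. The exact feedback laws are Borel and cannot in general be Lipschitz. Smooth laws attain any prescribed accuracy in the same number of steps.
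\end{abstract}

\section{Introduction}
Distribution steering asks for a feedback that carries the state of a system from one probability law to another in a given time. For a linear plant whose whole state is measured, the basic questions are settled: controllability decides feasibility, and the least energy is an optimal transport cost \cite{BB,CGP17}. Ito and Dong \cite{ID1} proposed to work with far less information. At each sampling instant, their iterative sliced controller reads one projection of the state and pushes along the same direction. Their aim is a theory of steering under partial or distributed observations. They show that an idealized controller, which uses all directions at once, steers one Gaussian law to another. They leave open non-Gaussian laws, general linear plants, and the part played by reachability and observability.

Subsequent work \cite{ID2} proves, under existence and stability assumptions, that the iterative controller approaches the idealized one as the sampling period vanishes. It also realizes the sliced iteration on controllable plants. The convergence theorems for slice matching and its flow \cite{PKD,LMW,CS,TBN} are asymptotic. They require a Gaussian or elliptic target, or hypotheses on the iterates that exclude spurious critical points, and such points do exist \cite{Spurious}. Covariance steering by output feedback \cite{CGP15} concerns Gaussian laws and relies on the memory of a Kalman filter. For memoryless output feedback, the closest result is due to Artstein and Weiss \cite{AW}, following \cite{AeW}. They characterize the controllable and observable single-input single-output plants whose state can be driven to the origin by time-varying linear gains. In our language, their target is a Dirac mass.

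Here we keep the information pattern of the sliced controller and allow arbitrary scalar or vector nonlinearities. We answer three questions, for every initial density and every target law: how many slices are needed, which plants can be steered, and how much energy is lost through partial observation. The number of slices is exactly $2n$ when $n\ge3$. The steerable plants are described by a finite algebraic test, which contains an aperiodicity condition that plays no role for a Dirac target. The energy loss vanishes with the sampling period. To our knowledge, these are the first results on exact finite-step steering to arbitrary laws by memoryless partial observations.

The controllers use the plant itself as their memory. Signaling through a plant goes back to Witsenhausen \cite{Wit}, and hiding information in negligible digits of a control appears in \cite{Bis,SA}. Strong connectivity is classical in decentralized control \cite{CM,KHY}, and separating points by sums of univariate functions is the idea behind Kolmogorov's superposition theorem \cite{Kol}. Two difficulties are specific to our problem. No controller sees a past input or output, so each message arrives superposed on an unknown continuous signal. Moreover, the terminal law is prescribed exactly, so every message must be erased by controllers that still depend on it. We handle both by Baire category arguments on families of trajectories.

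Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:slices} gives the sharp number of slices (\textbf{Theorem}~\ref{thm:slices}). Section~\ref{sec:plants} shows that memoryless output feedback can emulate full information (\textbf{Proposition}~\ref{prop:emulate}). From this we obtain the steerability criterion and the energy bound (\textbf{Theorems}~\ref{thm:criterion} and~\ref{thm:energy}), and we then discuss regularity (\textbf{Proposition}~\ref{prop:regular}). Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} concludes. The main proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
A \emph{law} is a Borel probability measure on $\bbR^n$, and a \emph{density} is an absolutely continuous law. We write $\calP_2(\bbR^n)$ for the laws with finite second moment, $\Pi(\mu,\nu)$ for the couplings of $\mu$ and $\nu$, $W_p$ for the Wasserstein distance of order $p$, and $Y\#\mu$ for the image of $\mu$ under a map $Y$. The uniform law on the sphere $\calS^{n-1}$ is $\sigma$, and $\gamma$ is the standard Gaussian law $\calN(0,I)$. ``Almost every'' refers to Lebesgue measure unless another measure is indicated. A property of points of a complete metric space is \emph{generic} if it holds on a dense $G_\delta$ set. By Baire's theorem, countably many generic properties can be imposed together.

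A Borel function $Z$ on $\bbR^n$ is \emph{$\mu$-faithful} if it is injective on a Borel set of full $\mu$-measure. It is \emph{faithful} if it is $\gamma$-faithful. We use the following standard facts \cite[Sections 15, 17, 19]{Kec}.
\begin{itemize}
\item[(F1)] If $Z$ is $\mu$-faithful, then every Borel function of $x$ agrees $\mu$-almost everywhere with a Borel function of $Z(x)$.
\item[(F2)] Every finite Borel measure on $\bbR^n$ is the image, under a Borel map, of any atomless one of the same mass.
\item[(F3)] There is an uncountable compact subset of $[0,1]$ that is linearly independent over $\bbQ$. Any two uncountable Borel subsets of Euclidean spaces are Borel isomorphic.
\end{itemize}

Finally, consider a controllable plant $\dot x=Fx+Gu$ on $[0,T]$ with energy $\int_0^Tu^\top Ru\,\rmd t$, where $R\succ0$. Put
\[
\calW:=\int_0^T\Ee^{tF}GR^{-1}G^\top\Ee^{tF^\top}\rmd t
\]
and $\|z\|_Q^2:=z^\top Qz$. The least energy of a trajectory from $x$ to $y$ is $\|y-\Ee^{TF}x\|^2_{\calW^{-1}}$. With full information, the least expected energy of steering $\rho_0$ to $\rho_f$ is therefore \cite{CGP17}
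\begin{equation}\label{eq:Jstar}
J_*:=\inf_{\pi\in\Pi(\rho_0,\rho_f)}\int\|y-\Ee^{TF}x\|^2_{\calW^{-1}}\,\pi(\rmd x,\rmd y).
\end{equation}
If $\rho_0,\rho_f\in\calP_2(\bbR^n)$ and $\rho_0$ is a density, the infimum is attained by a map $y=Y(x)$. This is Brenier's theorem \cite{Vil} after a linear change of variables.

\section{Steering with Finitely Many Slices}\label{sec:slices}
Sample the single integrator $\dot x=u$, and let the input at step $k$ be a multiple of $\theta_k\in\calS^{n-1}$ that depends only on the projection of the state onto $\theta_k$. After absorbing the sampling period into the feedback, we obtain
\begin{equation}\label{eq:sliced}
x_k=x_{k-1}+\theta_k f_k(\theta_k^\top x_{k-1}),\quad k=1,\dots,N,
\end{equation}
with Borel functions $f_k:\bbR\to\bbR$. The controller of \cite{ID1} is the special case in which $f_k$ is a multiple of the optimal displacement towards the projected target.

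We call \eqref{eq:sliced} \emph{steerable} if, for every density $\rho_0$ and every law $\rho_f$, there is a feedback under which $x_0\sim\rho_0$ gives $x_N\sim\rho_f$. The feedback is designed beforehand from the marginals and the directions. The following theorem is proved in Appendix~\ref{app:slices}.

\begin{theorem}\label{thm:slices}
Let $n\ge3$. For $\sigma^{\otimes N}$-almost every $(\theta_1,\dots,\theta_N)$, the system \eqref{eq:sliced} is steerable if and only if $N\ge2n$. More precisely:
\begin{itemize}
\item[(a)] If $N\ge2n$, it is steerable. The inputs can be taken square integrable when $\rho_0,\rho_f\in\calP_2(\bbR^n)$.
\item[(b)] If $N=2n-1$, no feedback steers $\calN(0,I)$ to $\delta_0$.
\item[(c)] If $N\le2n-2$, there is $c>0$, depending on the directions, such that $x_0\sim\calN(0,I)$ implies $\trace\,{\rm Cov}(x_N)\ge c$ under every feedback.
\end{itemize}
\end{theorem}

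The exceptional set of directions does not depend on the marginals. By (c), fewer than $2n-1$ slices fail even for approximate steering between nondegenerate Gaussians.

\begin{remark}
Between Gaussian marginals, the controller of \cite{ID1} is affine. Under affine feedback, the terminal covariance is a polynomial function of the $N$ slopes. Almost every target covariance is thus missed when $N<n(n+1)/2$, by the parameter count used in \cite{Dra}. Nonlinear feedback lowers the number of prescribed slices from quadratic to linear, even when both marginals are Gaussian.
\end{remark}

\section{Distribution Steering under Partial Observations}\label{sec:plants}
We now consider a plant with $\kappa\ge1$ channels,
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+\sum_{i=1}^\kappa B_iu_k^i,\qquad y_k^i=C_ix_k,
\end{equation}
for $0\le k<N$. The inputs $u_k^i$ and outputs $y_k^i$ may be vectors. We assume that $B_i\ne0$, $C_i\ne0$, and that $A$ is invertible, as it is for every sampled plant. The stacked quantities are denoted by $B,C,u_k,y_k$. A \emph{memoryless feedback} is a family of Borel maps
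\begin{equation}\label{eq:feedback}
u_k^i=f_k^i(y_k^i).
\end{equation}
Each channel knows only the time and its own current output. The case $\kappa=1$ is ordinary multivariable output feedback. Steerability in $N$ steps is defined as in Section~\ref{sec:slices}.

Let $M_l^{ij}:=C_iA^{l-1}B_j$ for $l\in\bbZ$. A \emph{walk} of length $\ell$ from $j$ to $i$ consists of channels $j=i_0,i_1,\dots,i_r=i$, with $r\ge0$, and positive integers $l_1,\dots,l_r$ with sum $\ell$, such that $M_{l_b}^{i_bi_{b-1}}\neq0$ for all $b$. We use three conditions.
\begin{itemize}
\item[(C1)] $(A,B)$ is reachable and $(C,A)$ is observable.
\item[(C2)] No block row or block column of $CA^{-1}B$ is zero.
\item[(C3)] For some integer $g\ge0$, every ordered pair of channels is joined by walks of every length $\ell\ge g$.
\end{itemize}

\subsection{Emulation of full information}
After a short and nearly idle phase, memoryless feedback can follow any plan that depends on the whole initial state. The inputs are reproduced approximately and the terminal state exactly. The proof is in Appendix~\ref{app:emulate}.

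\begin{proposition}\label{prop:emulate}
Assume (C1)--(C3), and let $m:=2n+g$, $N\ge m+2n$ and $\eps>0$. There is a memoryless feedback for the times $0\le k<m$, with $\|u_k\|\le\eps(1+\|x_k\|)$, that has the following property. Let $\bar u_k(x_0)$, $m\le k<N$, be arbitrary Borel functions, and let $\bar x_N(x_0)$ be the terminal state obtained by applying them from $x_m$. Then the feedback extends to the times $m\le k<N$ so that, for almost every $x_0$,
\[
x_N=\bar x_N(x_0),\qquad \|u_k-\bar u_k(x_0)\|\le\eps\quad(m\le k<N).
\]
\end{proposition}

The construction has three steps. Small corrections first make the state a sum of univariate codes. Small linear gains then expose all these codes to every channel. Finally, we add to the plan a trajectory from zero to zero, with an amplitude that depends on $x_0$. This keeps every output faithful and leaves the terminal state unchanged.

\subsection{Reachability between arbitrary laws}
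The next theorem is proved in Appendix~\ref{app:criterion}.

\begin{theorem}\label{thm:criterion}
(a) Assume (C1)--(C3) and let $N\ge4n+g$. For every Borel map $Y:\bbR^n\to\bbR^n$, some memoryless feedback gives $x_N=Y(x_0)$ for almost every $x_0$. In particular, \eqref{eq:plant} is steerable in $N$ steps.

(b) Let $\kappa=1$ and $\calK:=\{l\ge1\mid CA^{l-1}B\ne0\}$. Then \eqref{eq:plant} is steerable in some finite number of steps if and only if it is reachable and observable, and
\begin{equation}\label{eq:test}
CA^{-1}B\neq0,\qquad \gcd\calK=1.
\end{equation}
In that case $2n^2+4n$ steps suffice, and $4n$ steps suffice if $CB\neq0$.
\end{theorem}

The first condition in \eqref{eq:test} allows distinct states to merge. It is already present in the nullification theorem of \cite{AW}. The second allows independent components to become dependent, and the proof shows that it can be tested on $\calK\cap[1,2n]$. The order $n^2$ of the horizon cannot be improved, as Section~\ref{sec:examples} shows.

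\subsection{Relationship between output feedback and optimal transport}
Consider the continuous-time plant
\begin{equation}\label{eq:ct}
\dot x=Fx+\sum_{i=1}^\kappa G_iu^i,\qquad y^i=C_ix,
\end{equation}
with $G_i\neq0$ and $C_i\neq0$. Holding the input constant over periods of length $h=T/N$ gives \eqref{eq:plant} with $A=\Ee^{hF}$ and $B_i=\int_0^h\Ee^{tF}G_i\,\rmd t$. Let $J_N$ be the infimum of $\bbE\int_0^Tu^\top Ru\,\rmd t$ over the memoryless feedbacks that steer $\rho_0$ exactly to $\rho_f$, with $\inf\emptyset=\infty$. The \emph{channel graph} has an arc $j\to i$ whenever $C_i\Ee^{tF}G_j\not\equiv0$. Appendix~\ref{app:energy} proves the following comparison with \eqref{eq:Jstar}.

\begin{theorem}\label{thm:energy}
Let $(F,G)$ be controllable and $(C,F)$ observable.

(a) Suppose that the channel graph is strongly connected, which is automatic for $\kappa=1$. There are constants $N_0$ and $c$, depending only on the plant, $R$ and $T$, such that for $N\ge N_0$ the sampled plant is steerable in $N$ steps and
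\begin{equation}\label{eq:energy}
J_*\le J_N\le\Bigl(1+\frac cN\Bigr)J_*
\end{equation}
for every density $\rho_0\in\calP_2(\bbR^n)$ and every $\rho_f\in\calP_2(\bbR^n)$.

(b) If the graph is not strongly connected, there are nondegenerate Gaussian marginals with $\inf_NJ_N>J_*$.
\end{theorem}

For the single integrator, we obtain a Benamou--Brenier formula in which only $n$ fixed slices are used.

\begin{corollary}\label{cor:BB}
Let $\theta_1,\dots,\theta_n\in\calS^{n-1}$ be a basis that cannot be split into two nonempty, mutually orthogonal subsets. Let $\rho_0,\rho_f$ be as in Theorem~\ref{thm:energy}(a), and let $N\ge5n$. Over the sampled velocities
\[
\dot x(t)=\sum_{i=1}^n\theta_if_k^i\bigl(\theta_i^\top x(kh)\bigr),\quad kh\le t<(k+1)h,
\]
that steer $\rho_0$ exactly to $\rho_f$, the infimum of $T\,\bbE\int_0^T\|\dot x\|^2\rmd t$ lies between $W_2(\rho_0,\rho_f)^2$ and $\frac{N}{N-3n}W_2(\rho_0,\rho_f)^2$.
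\end{corollary}

The hypothesis is necessary. If the basis splits, the two orthogonal components of the state evolve separately, and they remain independent if they start so.

\subsection{Regularity of the feedback}
The exact feedback laws are rough. Roughness is unavoidable for exactness, but not for any positive tolerance; see Appendix~\ref{app:regular}.

\begin{proposition}\label{prop:regular}
Consider \eqref{eq:plant}, or \eqref{eq:sliced} along a fixed sequence of directions.

(a) Let $x_0$ and the inputs of a memoryless feedback be square integrable. Then there are smooth, compactly supported feedback laws on the same horizon whose states and inputs are arbitrarily close in $L^2$ to the original ones.

(b) Suppose that every channel has fewer than $n$ outputs, and let $\rho_0$ be uniform on $[0,1]^n$. There is a continuous density on $[0,1]^n$, bounded below by $1/2$, that no locally Lipschitz memoryless feedback reaches in any finite number of steps.
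\end{proposition}

Thus, for marginals in $\calP_2(\bbR^n)$, $2n$ smooth slices reach the target within any prescribed $W_2$ error. Likewise, smooth output feedback meets the upper bound in \eqref{eq:energy} up to arbitrarily small errors in the energy and in the terminal law.

\section{Examples}\label{sec:examples}
\emph{Position feedback.} Consider $\ddot q=u$ with $y=q$. A smooth continuous-time feedback $u=f(t,q)$ preserves area in the phase plane, so it cannot concentrate a density. For the sampled plant, $CA^{-1}B=-h^2/2$ and $CB=h^2/2$. By Theorem~\ref{thm:criterion}, eight position samples steer any density of $(q,\dot q)$ exactly to any law. By Theorem~\ref{thm:energy}, measuring the velocity saves no energy in the limit of fast sampling.

\emph{A nullifiable plant that is not steerable.} Let $n\ge2$ and
\[
y_{k+n}=y_k+u_k,\qquad x_k=(y_k,\dots,y_{k+n-1}).
\]
This plant is reachable and observable, $CA^{-1}B=1$, and the feedback $u_k=-y_k$ steers every law to $\delta_0$. However, $\gcd\calK=n$. Independent coordinates of $x_0$ remain independent under every memoryless feedback.

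\emph{A plant that needs a quadratic horizon.} With the same state, let
\[
y_{k+n}=y_{k+1}+y_k+u_k .
\]
The plant is again reachable and observable with $CA^{-1}B=1$. Now $n,2n-1\in\calK$, so it is steerable. Under any memoryless feedback, $y_t$ depends only on those initial coordinates $y_i$ for which $t-i$ is a sum of terms equal to $n-1$ or $n$. If $t\le N+n$, such a sum has at most $L:=(N+n)/(n-1)$ terms, so it is congruent modulo $n$ to an integer in $[-L,0]$. Hence $y_N$ and $y_{N+\lfloor n/2\rfloor}$ can depend on a common initial coordinate only if $L\ge\lfloor n/2\rfloor$. Steering $\calN(0,I)$ to a Gaussian law in which these two coordinates are correlated therefore requires $N\ge(n-1)\lfloor n/2\rfloor-n$.

\section{Concluding Remarks}\label{sec:conclusion}
Memoryless partial observations suffice for exact distribution steering. For generic slices the threshold is $2n$ steps, for a single-channel plant the obstructions are those of Theorem~\ref{thm:criterion}(b), and under fast sampling the least energy tends to the optimal transport cost.

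These results concern what the information pattern permits. The feedback laws are designed from the full marginals, are not monotone rearrangements, and use noiseless measurements. In particular, we make no claim about convergence of the greedy controller of \cite{ID1}. The main remaining problem is quantitative: to find the best terminal accuracy for a given sensor resolution or Lipschitz constant. We also leave open the exact steerability criterion for several channels, and whether $2n-1$ slices suffice when the target has a density.

\appendices

\section{Two Lemmas on Faithful Functions}\label{app:lemmas}
Let $\mu$ be a law on a Euclidean space, $Z$ a real Borel function, and $E$ a box with rational vertices. Put
\[
D_E(Z):=\inf_\varphi\int|1_E-\varphi(Z)|\,\rmd\mu ,
\]
where $\varphi:\bbR\to[0,1]$ is continuous. By density in $L^1(Z\#\mu)$, allowing Borel $\varphi$ gives the same value. Being an infimum of continuous functionals, $D_E$ is upper semicontinuous for convergence in measure. The functions of $Z$ form a closed subspace of $L^1(\mu)$, so $D_E(Z)=0$ exactly when $1_E$ is almost surely a Borel function of $Z$. The boxes are countable and separate points. Together with (F1), this gives
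\begin{equation}\label{eq:DE}
Z\text{ is $\mu$-faithful}\iff D_E(Z)=0\text{ for all }E.
\end{equation}
In particular, being $\mu$-faithful is a $G_\delta$ condition.

Let $\calB_d$ be the complete metric space of Borel functions $\bbR^d\to[-1,1]$, modulo null sets, with the $L^1(\gamma)$ metric. Given real numbers $\alpha_j$ and $\beta_j\neq0$, and $f=(f_1,\dots,f_n)\in\calB_1^n$, write
\begin{equation}\label{eq:Z}
Z_f(s):=\sum_{j=1}^n\bigl(\alpha_js_j+\beta_jf_j(s_j)\bigr),\quad s\in\bbR^n .
\end{equation}

\begin{lemma}\label{lem:generic}
(a) Let $\Gamma\subset\bbR$ be countable and nonempty. For generic $f\in\calB_1^n$, there is a Borel set $\Omega\subset\bbR^n$ of full measure such that $(s,t)\mapsto Z_f(s)+t$ is injective on $\Omega\times\Gamma$. In particular, $Z_f$ is faithful.

(b) Let $a:\bbR^n\to\bbR$ be Borel and $\beta\ne0$. For generic $\tau\in\calB_n$, the function $a+\beta\tau$ is faithful.
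\end{lemma}

\begin{proof}
The property in (a) is faithfulness for the product of $\gamma$ with a law on $\Gamma$ that charges every point. Both properties are thus $G_\delta$ by \eqref{eq:DE}, and it remains to prove density.

Let $\Lambda$ be the countable $\bbQ$-span of $\Gamma\cup\{1\}$. From the independent set in (F3), remove the countably many points that occur in expansions of elements of $\Lambda$. We obtain an uncountable Borel set $H\subset[0,1]$, independent over $\bbQ$, whose span meets $\Lambda$ only at $0$. Choose Borel injections $\chi_j:\bbR\to H$ with disjoint ranges.

It suffices to approximate those $f$ with $\sup|f_j|<1$ for all $j$. For rational $\delta>0$, define $\tilde f_j$ by
\[
\alpha_jt+\beta_j\tilde f_j(t)=\delta\Bigl\lfloor\frac{\alpha_jt+\beta_jf_j(t)}{\delta}\Bigr\rfloor+\delta\chi_j(t).
\]
Then $|\tilde f_j-f_j|\le\delta/|\beta_j|$, so $\tilde f\in\calB_1^n$ for small $\delta$. Suppose that $Z_{\tilde f}(s)+t=Z_{\tilde f}(s')+t'$ with $t,t'\in\Gamma$. Then $\sum_j(\chi_j(s_j)-\chi_j(s_j'))$ belongs to $\Lambda$, and hence vanishes. Independence gives $s=s'$, and then $t=t'$. This proves (a). For (b), apply the same rounding to $a+\beta\tau$, with one Borel injection $\bbR^n\to H$.
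\end{proof}

For a density $\mu$ and a law $\nu$, let $\calY(\mu,\nu)$ be the set of Borel maps $Y$ with $Y\#\mu=\nu$, modulo null sets. It is nonempty by (F2), and complete for the metric $\int\min\{1,\|Y-Y'\|\}\,\rmd\mu$. The next lemma is needed only for Theorem~\ref{thm:slices}. There, no spare input is available, and the choice of the transport map takes the place of $\tau$.

\begin{lemma}\label{lem:coupling}
Fix a law $\nu$ and a vector $b\in\bbR^n$. A generic $f\in\calB_1^n$ has the following property: for every density $\mu$, the function $Z_f+b^\top Y$ is $\mu$-faithful for generic $Y\in\calY(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ consist of $0$ and the atoms of the law of $b^\top y$ under $\nu$. Let $\nu'$ be the restriction of $\nu$ to $\{b^\top y\notin\Gamma\}$.

\emph{Step 1: choice of $f$.} For a finite measure $\xi$, fix a dense sequence $(\psi_j)$ in the unit ball of real $L^1(\xi)$, and set
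\[
\Delta(\lambda;Z,\xi):=\sum_{j,l\ge1}2^{-j-l}\Bigl|\int\psi_j\,\Ee^{2\pi{\rm i}l\lambda Z}\rmd\xi\Bigr|^2 .
\]
If $\Delta(\lambda_r;Z,\xi)\to0$, then by Weyl's criterion $\lambda_rZ$ modulo $1$ converges in law to the uniform law, under every probability that is absolutely continuous with respect to $\xi$. The convergence is then uniform over arcs of the circle.

Wiener's theorem states that the Fourier transform of an atomless finite signed measure on $\bbR$ has mean square zero \cite[Chapter VI]{Kat}. The image of each $\psi_j\nu'$ under $y\mapsto b^\top y$ is atomless. Hence the average of $\Delta(\lambda;b^\top y,\nu')$ over $\lambda\in[0,L]$ tends to zero as $L\to\infty$. Choose $\lambda_r\to\infty$ with $\Delta(\lambda_r;b^\top y,\nu')\to0$.

The set of $f$ with $\liminf_r\Delta(\lambda_r;Z_f,\gamma)=0$ is $G_\delta$, because each term is continuous in $f$. By the Riemann--Lebesgue lemma, it contains every $f$ for which $Z_f\#\gamma$ is absolutely continuous. Such $f$ are dense: take each $f_j$ to be a simple function plus a small nonzero multiple of $\arctan$. Fix $f$ in this set and in the generic set of Lemma~\ref{lem:generic}(a). After passing to a subsequence, $\Delta(\lambda_r;Z_f,\gamma)\to0$.

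\emph{Step 2: choice of $Y$.} Fix a density $\mu$, a box $E$, and $0<\eta<1/4$. By \eqref{eq:DE} and Baire's theorem, it suffices to show that the open set $\{Y\mid D_E(Z_f+b^\top Y)<5\eta\}$ is dense.

Let $Y_0\in\calY(\mu,\nu)$ and $\delta>0$, and put $\Omega_0:=\{b^\top Y_0\in\Gamma\}$. Up to a null set, partition its complement into countably many sets $\Omega_a$, $a\ge1$, of positive measure. We require that each $\Omega_a$ lies in $E$ or in its complement, and is mapped by $Y_0$ into a cube of diameter $\delta$. Put $t_a=0$ if $\Omega_a\subset E$, and $t_a=1/2$ otherwise. Let $\mu_a$ be $\mu$ conditioned on $\Omega_a$, and $\nu_a:=Y_0\#\mu_a$. Since $\mu_a\ll\gamma$ and $\nu_a\ll\nu'$, both
\[
t_a-\lambda_rZ_f\ \text{ under }\mu_a,\qquad \lambda_rb^\top y\ \text{ under }\nu_a
\]
are asymptotically uniform modulo $1$.

Cut the circle into $L$ equal arcs. The two preimages of each arc have masses tending to $1/L$. By (F2), we can transport the smaller of these two masses from the first preimage into the second, and then transport what remains of $\mu_a$ to what remains of $\nu_a$. For each $a$, let $L$ tend to infinity slowly with $r$. Keeping $Y_0$ on $\Omega_0$, we obtain maps $Y_r\in\calY(\mu,\nu)$ with $\|Y_r-Y_0\|\le\delta$ almost surely. For $S_r:=Z_f+b^\top Y_r$ and each $a\ge1$, they satisfy
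\begin{equation}\label{eq:phase}
\lambda_rS_r\to t_a\pmod 1\quad\text{in measure on }\Omega_a .
\end{equation}

On $\Omega_0$ we have $S_r=S_0$, which is injective there outside a null set by Lemma~\ref{lem:generic}(a). Thus $1_E=\varphi_0(S_0)$ almost surely on $\Omega_0$, for some Borel $\varphi_0:\bbR\to[0,1]$. Define
\[
\varphi_r(t):=\begin{cases}1,&{\rm dist}(\lambda_rt,\bbZ)<\eta,\\
0,&{\rm dist}(\lambda_rt,\tfrac12+\bbZ)<\eta,\\
\varphi_0(t),&\text{otherwise.}\end{cases}
\]
By \eqref{eq:phase}, the integral of $|1_E-\varphi_r(S_r)|$ outside $\Omega_0$ tends to zero. On each of the countably many sets $\{b^\top Y_0=t\}$, $t\in\Gamma$, that has positive measure, $\lambda_rS_0=\lambda_rZ_f+\lambda_rt$ is asymptotically uniform modulo $1$. The integral over $\Omega_0$ therefore has upper limit at most $4\eta$. Hence $D_E(S_r)<5\eta$ for large $r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:slices}}\label{app:slices}
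Since zero feedback leaves the state unchanged, we may take $N=2n$ in (a) and $N=2n-2$ in (c). Regard the directions as independent with law $\sigma$. Almost surely, any $n$ of them form a basis.

For $j\le n$, write $s_j:=\theta_j^\top x_{j-1}$. Then
\[
s_j=\theta_j^\top x_0+\sum_{i<j}(\theta_j^\top\theta_i)f_i(s_i).
\]
This system is triangular. Thus $x_0\mapsto s$ is a Borel bijection and, by Fubini's theorem, it preserves null sets in both directions. Let $p_1,\dots,p_n$ be the basis dual to $\theta_1,\dots,\theta_n$. From $\theta_i^\top x_n=s_i+\sum_{j=i}^n(\theta_i^\top\theta_j)f_j(s_j)$ we get
\begin{equation}\label{eq:xn}
x_n=\sum_{j=1}^n\bigl(p_js_j+q_jf_j(s_j)\bigr),\quad q_j:=\sum_{i\le j}(\theta_i^\top\theta_j)p_i .
\end{equation}
Note that $\theta_j^\top q_j=1$, so $q_j\neq0$.

\emph{Part (a).} Let $p_1',\dots,p_n'$ be dual to $\theta_{n+1},\dots,\theta_{2n}$. The state ends at a point $Y$ exactly when the scalar input at step $n+k$ is $p_k'^\top(Y-x_n)$ for every $k$. The slice observed at that step is then
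\[
S_k=c_k^\top x_n+b_k^\top Y,
\]
where
\[
b_k:=\sum_{i<k}(\theta_{n+k}^\top\theta_{n+i})p_i',\qquad c_k:=\theta_{n+k}-b_k .
\]
We have $c_k^\top\theta_{n+k}=1$. The nonzero vector $c_k$ has a rotation-invariant law and is independent of the first $n$ directions. Hence, almost surely, $c_k^\top q_j\ne0$ for all $j,k$. Fix such directions. By \eqref{eq:xn}, each $c_k^\top x_n$ has the form \eqref{eq:Z}.

Choose $(f_1,\dots,f_n)$ for which Lemma~\ref{lem:coupling}, with $\nu=\rho_f$, applies to all $n$ pairs $(c_k^\top x_n,b_k)$. Let $\mu$ be the resulting law of $s$ when $x_0\sim\rho_0$. It is a density, so there is $Y\in\calY(\mu,\rho_f)$ for which $S_1,\dots,S_n$ are all $\mu$-faithful. By (F1), there are Borel functions $f_{n+k}$ such that
\[
f_{n+k}(S_k)=p_k'^\top(Y(s)-x_n)\quad\text{almost surely.}
\]
By induction on $k$, the closed loop applies these inputs, and so $x_{2n}=Y(s)\sim\rho_f$. The first $n$ inputs are bounded and the others are linear in $Y-x_n$. This gives the integrability statement.

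\emph{Part (b).} Let $w$ be a unit vector orthogonal to $\theta_{n+1},\dots,\theta_{2n-1}$. The line it spans is uniform and independent of the first $n$ directions. Also, $q_1=p_1$, while $q_j\ne p_j$ almost surely for $j\ge2$. We may thus assume that $w^\top q_j\neq0$ for all $j$, that $w^\top q_j\neq w^\top p_j$ for $j\ge2$, and that $\theta_{n+1}^\top\theta_{n+2}\ne0$. The last condition makes sense because $n\ge3$.

Suppose that $x_0\sim\gamma$ and $x_N=0$ almost surely. Then $w^\top x_n=w^\top x_N=0$ for almost every $s$. By \eqref{eq:xn} and Fubini's theorem, each function $t\mapsto w^\top p_jt+w^\top q_jf_j(t)$ is almost everywhere constant. So $f_j$ is almost everywhere affine, with slope $a_j=-w^\top p_j/w^\top q_j$. It follows that $x_n$ is almost surely an affine function of $x_0$, with linear part
\[
(I+a_n\theta_n\theta_n^\top)\cdots(I+a_1\theta_1\theta_1^\top).
\]
Since $a_1=-1$ and $a_j\ne-1$ for $j\ge2$, this matrix has rank $n-1$. Thus $x_n$ is a nondegenerate Gaussian vector in $w^\perp$.

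Choose a unit vector $w'\in w^\perp$ orthogonal to $\theta_{n+2},\dots,\theta_{2n-1}$. It is not parallel to $\theta_{n+1}$, so $(w'^\top x_n,\theta_{n+1}^\top x_n)$ has a density in the plane. However,
\[
0=w'^\top x_N=w'^\top x_n+(w'^\top\theta_{n+1})f_{n+1}(\theta_{n+1}^\top x_n)
\]
confines this pair to a graph, which is a null set. This is a contradiction.

\emph{Part (c).} Let $V:={\rm span}(\theta_1,\dots,\theta_{n-1})$, and let $w$ be a unit vector orthogonal to $\theta_n,\dots,\theta_{2n-2}$. Almost surely $w\notin V$. The displacement $x_{n-1}-x_0$ depends only on the orthogonal projection of $x_0$ onto $V$, and $w^\top x_N=w^\top x_{n-1}$. Conditionally on that projection, $w^\top x_N$ therefore has variance $c:={\rm dist}(w,V)^2>0$.

\section{Proof of Proposition~\ref{prop:emulate}}\label{app:emulate}
\emph{Step 1: encoding, at times $0\le k<n$.} Go through the rows of $C,CA,\dots,CA^{n-1}$ in order, and keep each row that is independent of those already kept. By observability, the kept rows form an invertible $n\times n$ matrix $O$. Its $a$th row corresponds to a time $k(a)$, a channel $i(a)$, and a scalar entry $s_a$ of $y_{k(a)}^{i(a)}$. By (C2), there are arbitrarily small vectors $v_i$ with $CA^{-1}B_iv_i\neq0$. Apply the memoryless feedback
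\[
u_k^i=v_i\sum_{a:\,k(a)=k,\ i(a)=i}\omega_a,\qquad \omega_a=f_a(s_a),
\]
where $f\in\calB_1^n$ will be chosen in Step 2. We take the $v_i$ so small that $\|u_k\|\le\eps$.

Regard $\omega\in\bbR^n$ for the moment as a free variable. Then $s=Ox_0+L\omega$ with $L$ strictly lower triangular. As in Appendix~\ref{app:slices}, the closed-loop map $x_0\mapsto s$ is a Borel bijection that preserves null sets in both directions. Eliminating $x_0$ gives vectors $p_a,q_a$, independent of $f$, with
\begin{equation}\label{eq:xn2}
x_n=\sum_{a=1}^n(p_as_a+q_a\omega_a).
\end{equation}

We claim that $q_a\ne0$. It is the state at time $n$ of the trajectory with $s=0$ and $\omega$ equal to the $a$th unit vector. Put $k=k(a)$ and $i=i(a)$. No input acts before time $k$, so all rows kept up to time $k$ annihilate $x_0$. Their span contains the rows of $CA^k$, and hence $y_k=0$. No input acts after time $k$ either. So $q_a=0$ would force $x_{k+1}=0$, and then $y_k=-CA^{-1}B_iv_i\ne0$. This proves the claim.

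\emph{Step 2: mixing, at times $n\le k<m$.} Apply linear gains $u_k^i=K_k^iy_k^i$, and write $x_m=\Phi(K)x_n$. Call a pair $(i,k)$ with $m\le k<N$ \emph{early} if $M_l^{ij}=0$ for all $j$ and all $1\le l\le k-m$. For an early pair, $y_k^i=C_iA^{k-m}x_m$, whatever inputs are applied from time $m$ on.

Fix an early pair $(i,k)$ and an index $a$. We show that the polynomial map
\begin{equation}\label{eq:poly}
K\mapsto C_iA^{k-m}\Phi(K)q_a
\end{equation}
is not identically zero. By observability, $C_jA^{t-n}q_a\ne0$ for some channel $j$ and some $n\le t<2n$. Since $k-t>g$, there is a walk $j=i_0,\dots,i_r=i$ of length $k-t$, with $r\ge1$. Put $t_b:=t+l_1+\dots+l_b$. As the pair is early, $l_r>k-m$, and so $t_{r-1}<m$. Set $K_{t_b}^{i_b}=z_bQ_b$ for $0\le b<r$, with scalars $z_b$, and set all other gains to zero. The coefficient of $z_0\cdots z_{r-1}$ in \eqref{eq:poly} is
\[
M_{l_r}^{i_ri_{r-1}}Q_{r-1}\cdots M_{l_1}^{i_1i_0}Q_0\,C_jA^{t-n}q_a .
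\]
It is nonzero if each $Q_b$ in turn maps the nonzero vector on its right outside the kernel of the matrix on its left.

We can therefore fix gains, small enough that $\|u_k\|\le\eps\|x_k\|$, at which none of the finitely many maps \eqref{eq:poly} vanishes. For each early pair, choose a vector $c$ with $c^\top C_iA^{k-m}\Phi(K)q_a\neq0$ for all $a$. By \eqref{eq:xn2}, $c^\top y_k^i$ has the form \eqref{eq:Z}. Lemma~\ref{lem:generic}(a) now provides $f$ for which all early outputs are faithful functions of $s$, and hence of $x_0$. This fixes the feedback before time $m$, independently of the plan.

\emph{Step 3: following the plan, at times $m\le k<N$.} A \emph{loop} is an input sequence that drives the state from $0$ at time $m$ to $0$ at time $N$. The loops form a vector space. Every pair $(i,k)$ that is not early admits a loop with $y_k^i\neq0$:
\begin{itemize}
\item If $k\ge m+n$, use (C2) to choose $v$ with $C_iA^{-1}Bv\ne0$. By reachability, drive the state to $x_k=-A^{-1}Bv$. The input $u_k=v$ then returns it to $0$.
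\item If $k<m+n$, some input at a time in $[m,k)$ produces $y_k^i\ne0$, because the pair is not early. The remaining $N-k>n$ steps suffice to return to $0$.
\end{itemize}
A real vector space is not a finite union of proper subspaces. Hence a single loop $\hat u$ has outputs $\hat y_k^i\ne0$ at all pairs that are not early. Scale it so that $\|\hat u_k\|\le\eps$.

Let $\bar y_k^i(x_0)$ be the outputs under the plan. For $\tau\in\calB_n$, consider the inputs
\[
u_k(x_0):=\bar u_k(x_0)+\tau(x_0)\hat u_k .
\]
They are within $\eps$ of the plan, they end at $\bar x_N(x_0)$, and their outputs are $y_k^i=\bar y_k^i+\tau\hat y_k^i$. The early outputs are faithful by Step 2. For every other pair, apply Lemma~\ref{lem:generic}(b) to an entry at which $\hat y_k^i$ is nonzero. For generic $\tau$, all outputs are then faithful. By (F1), there are Borel maps $f_k^i$ with $u_k^i(x_0)=f_k^i(y_k^i(x_0))$ almost everywhere. By induction on $k$, the closed loop under these maps produces the inputs $u_k(x_0)$ for almost every $x_0$.

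\section{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}
\emph{Part (a).} By reachability, some plan that is linear in $Y(x_0)-A^{N-m}x_m$ ends at $Y(x_0)$. Apply Proposition~\ref{prop:emulate} to this plan. Steerability follows from (F2).

\emph{Part (b), sufficiency.} Conditions (C1) and (C2) are assumed. Condition (C3) says that every integer $\ell\ge g$ is a sum of elements of $\calK$. If $CB\neq0$, it holds with $g=0$.

In general, $\min\calK\le n$ by reachability. Let $d:=\gcd(\calK\cap[1,2n])$, and let $\zeta$ be a primitive $d$th root of unity. By the Cayley--Hamilton theorem for $A$ and $\zeta A$, the sequence $(\zeta^l-1)CA^{l-1}B$ satisfies a monic linear recurrence of order $2n$. It vanishes for $1\le l\le2n$, and hence for all $l\ge1$. So $d$ divides every element of $\calK$, and $d=1$. Schur's bound on the Frobenius number states that positive integers $a_1<\dots<a_r$ with greatest common divisor $1$ represent, as sums with repetition, every integer at least $(a_1-1)(a_r-1)$. Thus (C3) holds with $g=2n^2$, and part (a) applies.

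\emph{Part (b), necessity.} Fix any horizon and any memoryless feedback. If (C1) or (C2) fails, the set $\{x_0\mid x_N=0\}$ is null, so no density reaches $\delta_0$:
\begin{itemize}
\item If the plant is not reachable, some $w\ne0$ satisfies $w^\top A^lB=0$ for all $l\ge0$. Then $w^\top x_N=w^\top A^Nx_0$, and the set lies in a hyperplane.
\item If $v\ne0$ is unobservable, the trajectories from $x_0$ and $x_0+tv$ receive the same inputs, and their terminal states differ by $tA^Nv$. The set meets each line parallel to $v$ at most once.
\item If $CA^{-1}B=0$, then $y_k=CA^{-1}x_{k+1}$. So $x_{k+1}$ determines $u_k$ and $x_k$, and the set has at most one point.
\end{itemize}

It remains to treat the case where (C1) holds and $d:=\gcd\calK\ge2$. For $0\le r<d$, let $V_r$ be the sum of the ranges of $A^lB$ over $l\ge0$ with $l\equiv r\pmod d$. These subspaces are nonzero, they span $\bbR^n$, and $AV_r\subset V_{r+1}$ with indices modulo $d$. Moreover, $CA^j$ vanishes on $V_r$ unless $d$ divides $j+r+1$. If $\sum_rv_r=0$ with $v_r\in V_r$, it follows that $CA^jv_r=0$ for all $j$ and $r$, and so $v_r=0$ by observability. The sum is therefore direct. The components $x^{(r)}\in V_r$ of the state obey
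\begin{align*}
x_{k+1}^{(r+1)}&=Ax_k^{(r)},\qquad 0\le r<d-1,\\
x_{k+1}^{(0)}&=Ax_k^{(d-1)}+Bf_k\bigl(Cx_k^{(d-1)}\bigr).
\end{align*}
Independent components thus remain independent. A Gaussian density with independent components cannot be steered to one with correlated components.

\section{Proofs of Theorem~\ref{thm:energy} and Corollary~\ref{cor:BB}}\label{app:energy}
The bound $J_N\ge J_*$ holds because each trajectory costs at least $\|x_N-\Ee^{TF}x_0\|^2_{\calW^{-1}}$.

\emph{Part (a).} We first verify (C1)--(C3) for all small $h$. For such $h$, the matrix $F=h^{-1}\log A$ is a polynomial in $A$, and $\int_0^h\Ee^{tF}\rmd t$ is invertible and commutes with $F$. This gives (C1).

If $j\to i$ is an arc, then $C_i\Ee^{tF}G_j=t^{d-1}D+O(t^d)$ for some $d\ge1$ and $D\neq0$. Hence
\begin{align*}
M_l^{ij}&=\int_{(l-1)h}^{lh}C_i\Ee^{tF}G_j\,\rmd t\\
&=\frac{l^d-(l-1)^d}{d}\,h^dD+O(h^{d+1}),
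\end{align*}
which is nonzero for $l=0,1,2$ and small $h$. Every channel has an incoming arc by controllability, and an outgoing arc by observability. This gives (C2).

Any ordered pair of channels is joined by a path with at most $\kappa$ arcs, and this path can be prolonged by repeating a cycle with at most $\kappa$ arcs. For $\ell\ge2\kappa$, the pair is thus joined using $r$ arcs for some $r$ with $\ell/2\le r\le\ell$. Assigning length $1$ or $2$ to each arc gives a walk of length $\ell$. So (C3) holds with $g=2\kappa$, and $m=2n+2\kappa$ does not depend on $h$. Steerability for large $N$ follows from Theorem~\ref{thm:criterion}.

Let $Y$ attain \eqref{eq:Jstar}. Put $P_k:=A^{N-1-k}B$ and
\[
\calW_N:=\frac1h\sum_{k=m}^{N-1}P_kR^{-1}P_k^\top .
\]
Since $B=hG+O(h^2)$, comparison with a Riemann sum gives $\calW_N=\calW+O(h)$. Thus $\calW_N^{-1}\preceq(1+c/N)\calW^{-1}$ for large $N$. Fix such an $N$, and apply Proposition~\ref{prop:emulate} to the plan
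\[
\bar u_k=\frac1hR^{-1}P_k^\top\calW_N^{-1}\bigl(Y(x_0)-A^{N-m}x_m\bigr).
\]
This plan ends at $Y(x_0)$ and has energy $\|Y(x_0)-A^{N-m}x_m\|^2_{\calW_N^{-1}}$. For every $\eps$, the resulting feedback steers $\rho_0$ exactly to $\rho_f$. As $\eps\to0$, the first $m$ inputs, the difference $x_m-A^mx_0$, and the differences $u_k-\bar u_k$ all tend to zero in $L^2(\rho_0)$. Consequently,
\begin{equation}\label{eq:JN}
J_N\le\bbE\|Y(x_0)-\Ee^{TF}x_0\|^2_{\calW_N^{-1}}\le\Bigl(1+\frac cN\Bigr)J_* .
\end{equation}

\emph{Part (b).} There is a nonempty proper set $\mathcal I$ of channels that no arc leaves. Let $V$ be the smallest $F$-invariant subspace containing the ranges of $G_j$, $j\in\mathcal I$. Then $C_iV=0$ for $i\notin\mathcal I$, so $0\neq V\ne\bbR^n$. Under any memoryless feedback, the class of $x_{k+1}$ modulo $V$ is a function of the class of $x_k$. Put
\[
z:=\calW^{-1/2}\Ee^{TF}x_0,\quad \xi:=\calW^{-1/2}x_N,\quad V':=\calW^{-1/2}V .
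\]
Then $\xi$ modulo $V'$ is a function of $z$ modulo $V'$.

Choose unit vectors $v\in V'$ and $w\perp V'$, and a symmetric $S\succ0$ with $w^\top Sv\neq0$. Take the marginals for which $z\sim\calN(0,I)$ and $\xi\sim\calN(0,S^2)$. Expanding the squares shows that every coupling satisfies
\[
\bbE\|\xi-z\|^2=\trace\bigl((S-I)^2\bigr)+\bbE\|\xi-Sz\|^2_{S^{-1}} .
\]
Hence $J_*=\trace((S-I)^2)$. Under a memoryless feedback, $w^\top\xi$ is a function of the projection of $z$ onto $v^\perp$. So $\bbE|w^\top(\xi-Sz)|^2\ge(w^\top Sv)^2$, and for every $N$,
\[
J_N\ge J_*+(w^\top Sv)^2/\|S\| .
\]

\emph{Corollary~\ref{cor:BB}.} Take $F=0$, $G_i=\theta_i$, $C_i=\theta_i^\top$ and $R=G^\top G$. Then $u^\top Ru=\|\dot x\|^2$, $\calW=TI$, and $M_l^{ij}=h\,\theta_i^\top\theta_j$ for all $l$. The channel graph is connected and has a loop at every vertex, so (C1)--(C3) hold for every $h$ with $g=n$. Thus $m=3n$ and $\calW_N=(N-3n)hI$. The first inequality in \eqref{eq:JN} gives the claim.

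\section{Proof of Proposition~\ref{prop:regular}}\label{app:regular}
\emph{Part (a).} Replace the feedback laws backwards in time. Suppose that those after the current step are already smooth and compactly supported. All later states and inputs are then globally Lipschitz functions of the next state. The law of the current output has not changed, because the earlier steps have not been modified. Smooth compactly supported functions are dense in $L^2$ of that law. We can therefore replace the current feedback while changing all states and inputs arbitrarily little in $L^2$.

\emph{Part (b).} We use an entropy comparison of the kind introduced by Vitushkin and Kolmogorov for superpositions; see \cite{KT}. For integers $N$ and $L$, let $\mathcal R_{N,L}$ be the set of laws reached in $N$ steps by feedback laws that are $L$-Lipschitz and bounded by $L$. Trajectories from $[0,1]^n$ under a locally Lipschitz feedback are bounded, so its terminal law belongs to some $\mathcal R_{N,L}$.

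For fixed $N$ and $L$, the outputs stay in a fixed ball, and $x_N$ is a Lipschitz function of the feedback laws in the uniform norm on that ball. Each law has at most $n-1$ arguments. By the entropy bound for bounded Lipschitz functions \cite{KT}, $\mathcal R_{N,L}$ and its closure are covered by $\exp(O(\delta^{-(n-1)}))$ balls of $W_1$-radius $\delta$.

Let $\mathcal D$ be the complete space of continuous densities $\rho\ge1/2$ on $[0,1]^n$, with the uniform metric. Every nonempty open subset contains some $\rho$ with $\min\rho>1/2$. Fix a nonzero smooth function $\psi$ with mean zero and compact support in $(0,1)^n$. Divide the cube into $r^n$ equal cubes $Q$, and let $\psi_Q$ be the copy of $\psi$ on $Q$ with the same amplitude. For some $a>0$ independent of $r$, the open subset contains all the densities
\[
\rho+a\sum_Q\epsilon_Q\psi_Q,\qquad \epsilon_Q=\pm1 .
\]
By the Gilbert--Varshamov bound, there are $\exp(cr^n)$ sign patterns that differ pairwise on at least a quarter of the cubes. The test functions $r^{-1}\sum_Q(\epsilon_Q-\epsilon'_Q)\psi_Q$ have Lipschitz constants bounded independently of $r$. They show that the corresponding densities are at $W_1$-distance at least $c'/r$ from one another. For large $r$, the covering bound prevents all of them from lying in the closure of $\mathcal R_{N,L}$. Hence $\mathcal R_{N,L}\cap\mathcal D$ is nowhere dense in $\mathcal D$, and Baire's theorem gives a density outside every $\mathcal R_{N,L}$.

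\end{document}
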